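# Convergence and Accuracy of Sampled UPRE and GCV Updates for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled Tikhonov method of Slagel, Chung, Chung, Kozak and Tenorio reads one block of a linear inverse problem at a time. It updates the regularization parameter by minimizing the unbiased predictive risk estimator (UPRE) or generalized cross validation (GCV) on that block alone. We analyze these updates with positive increments, a bounded search interval and a half-epoch delay. For arbitrary data and blocks, the iterates converge to a Tikhonov solution, provided that no block criterion is constant. We then assume Gaussian white noise and at least logarithmically many large blocks, each approximating the normal matrix. In this setting the predictive risk is optimal up to a constant factor and an explicit remainder. If the number $M$ of blocks also exceeds a multiple of the numerical rank, undersmoothing has probability exponentially small in $M$, both after one epoch and in the limit. Sampling can therefore improve on the rules it was designed to imitate. For a backward heat spectrum, the sampled rules attain the minimax risk over Sobolev balls, including the constant. The error of full-data UPRE and GCV on the same problem can diverge with probability bounded away from zero.

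## 1. Introduction

When a linear inverse problem is too large to be read at once, its regularization parameter has to be chosen from pieces of the data. We consider

$$
b=Ax_{\rm true}+\epsilon,\qquad A\in\mathbb R^{m\times n},
$$

and the Tikhonov solutions

$$
x(\alpha)=(G+\alpha I)^{-1}A^\top b,\qquad G=A^\top A .
$$

A penalty $\|Lx\|^2$ with $L$ of full column rank reduces to this case, with errors measured in the norm $\|L\cdot\|$. We scale the problem so that $\|A\|=1$.

Slagel et al. [1] introduced the sampled Tikhonov method `sTik`, in which the parameter may change at every step. They proposed to select it by sampled versions of UPRE and GCV, called sUPRE and sGCV. Their experiments showed two things. The selected parameters settled down over the epochs. More surprisingly, the sampled rules performed well on the test problems `prolate` and `baart`, where full-data UPRE and GCV did badly.

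To our knowledge, neither observation has been explained. The convergence theorem in [1] assumes that the parameters have a limit, and the sequel [2] treats a fixed parameter. Other work concerns updates within Krylov methods [3] and discrepancy-based stopping of stochastic iterations [4, 5]. For the full-data rules, optimality is known in predictive risk [6] and, for mildly ill-posed problems, in reconstruction error [7, 8]. Their instability under stronger ill-posedness is also well known [9, 10].

**Problem formulation.** Let $W_1,\dots,W_M\in\mathbb R^{m\times\ell}$ satisfy $\ell M=m$ and $\sum_iW_iW_i^\top=I$. Put $A_i=W_i^\top A$, $b_i=W_i^\top b$ and $\epsilon_i=W_i^\top\epsilon$. At step $k$, `sTik` reads block $\tau(k)$ and adds an increment $\Lambda_k$ to its accumulated parameter. Let $n_i(k)$ count the visits to block $i$ up to step $k$, and set

$$
\alpha_k=\frac Mk\sum_{j\le k}\Lambda_j,\qquad w_i(k)=\frac{M\,n_i(k)}k .
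$$

By [1, Section 2], the iterate is $x_k=x_{w(k)}(\alpha_k)$, where

$$
x_w(\alpha)=(G_w+\alpha I)^{-1}\sum_iw_iA_i^\top b_i,\qquad G_w=\sum_iw_iA_i^\top A_i .
$$

In *random cyclic sampling*, each epoch of $M$ steps visits every block once, so $x_{jM}=x(\alpha_{jM})$. We ask whether $\alpha_k$ converges and how accurate these solutions are.

**Overview and outline.** With positive increments, one block can raise $\alpha_k$ at once, whereas $\alpha_k$ can fall only slowly. Section 2 shows that the parameter therefore converges, outside degenerate cases, to a value that no block would raise. Section 3 assumes Gaussian noise and balanced blocks. It shows that this requirement costs little and, when the numerical rank is small compared with $M$, prevents undersmoothing. Section 4 contains conclusions, and the proofs are in the appendices.

## 2. Convergence of the sampled parameter updates

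Define the block residual and block trace by

$$
\rho_{i,w}(\alpha)=b_i-A_ix_w(\alpha),\qquad t_{i,w}(\alpha)=w_i\operatorname{tr}\big(A_i(G_w+\alpha I)^{-1}A_i^\top\big)<\ell .
$$

Up to constants, the sUPRE and sGCV functions of [1] are

$$
U_{i,w}=\|\rho_{i,w}\|^2+2\sigma^2t_{i,w},\qquad \Gamma_{i,w}=\frac{\|\rho_{i,w}\|^2}{(\ell-t_{i,w})^2}.
$$

Only the first uses the noise variance $\sigma^2$. Let $\Psi_{i,w}$ denote either function, and write $\Psi_i=\Psi_{i,\mathbf 1}$ when all weights equal one.

The range of minimization is not specified in [1], and we fix it as follows. Choose a floor $\alpha_0\in(0,1)$. For $k\le M/2$ take $\Lambda_k=\alpha_0/M$, so that $\alpha_k=\alpha_0$. For $k>M/2$ minimize over $\Lambda_k\ge\alpha_0/M$ subject to $\alpha_k\le1$. Equivalently,

$$
\alpha_k\in\operatorname*{arg\,min}_{a_k\le\alpha\le1}\Psi_{\tau(k),w(k)}(\alpha),\qquad a_k=\Big(1-\frac1k\Big)\alpha_{k-1}+\frac{\alpha_0}k . \tag{1}
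$$

In particular, $k\alpha_k$ increases with $k$. Call $\alpha\in[\alpha_0,1]$ *unanimous* if

$$
\Psi_i(\alpha)\le\Psi_i(\alpha')\quad\text{for every block } i \text{ and every }\alpha'\in[\alpha,1].
$$

We write $\alpha_\infty=\liminf_k\alpha_k$.

**Theorem 2.1.** *Let $A$, $b$ and the blocks be arbitrary, and suppose that $n_i(k)/k\to1/M$ for every $i$. Then the updates (1) have the following properties.*

1. *Every accumulation point of $\{\alpha_k\}$ is unanimous.*
2. *If no $\Psi_i$ is constant, then $\alpha_k\to\alpha_\infty$ and $x_k\to x(\alpha_\infty)$.*
3. *For sUPRE, $\alpha_\infty$ is at least the smallest minimizer of full-data UPRE on $[\alpha_0,1]$.*

The sampling hypothesis holds for random cyclic sampling, and almost surely for uniform sampling with replacement. For sUPRE with nonzero blocks, the condition in part 2 holds for almost every $b$, because $\Psi_i(\alpha_0)-\Psi_i(1)$ is a polynomial in $b$ that is nonzero at $b=0$.

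The restriction on the increments matters. If each step minimized over all of $[\alpha_0,1]$, a limit would have to minimize all $M$ functions $\Psi_i$ simultaneously. The parameters would then fail to converge whenever these functions have no common minimizer.

## 3. Accuracy of the sampled parameter updates

From now on $\epsilon\sim\mathcal N(0,\sigma^2I)$, and the sampling is random cyclic and independent of $\epsilon$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues of $G$. Put $H(\alpha)=A(G+\alpha I)^{-1}A^\top$ and $d(\alpha)=\operatorname{tr}H(\alpha)$. The predictive risk $\mathbb E\|A(x(\alpha)-x_{\rm true})\|^2$ equals

$$
R(\alpha)=B(\alpha)+V(\alpha),\qquad B=\|(I-H)Ax_{\rm true}\|^2,\qquad V=\sigma^2\operatorname{tr}H^2 .
$$

We measure the approximation error by the increasing function

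$$
\beta(\alpha)^2=\alpha\,x_{\rm true}^\top(G+\alpha I)^{-1}x_{\rm true}.
$$

It bounds the squared bias of $x(\alpha)$. If $x_{\rm true}=G^\nu\xi$ with $0<\nu\le1/2$, then $\beta(\alpha)\le\alpha^\nu\|\xi\|$.

### 3.1 Balanced blocks

Put $G_i=MA_i^\top A_i$. The blocks are *$(\eta,\gamma)$-balanced* if

$$
-\eta(G+\gamma I)\preceq G_i-G\preceq\eta(G+\gamma I)\qquad\text{for all } i .
$$

Such blocks may have far fewer rows than there are unknowns.

**Proposition 3.1.** *Let $\gamma>0$ and $\eta,\delta\in(0,1)$. The blocks are $(\eta,\gamma)$-balanced with probability at least $1-\delta$ in each of the following cases.*

1. *$[W_1,\dots,W_M]$ is a Haar orthogonal matrix, and $\eta^2\ell\ge C\big(d(\gamma)+\log(eM/\delta)\big)$.*
2. *$[W_1,\dots,W_M]$ is a uniform random permutation matrix, and $\eta^2\ell\ge C\big(1+m\max_jH(\gamma)_{jj}\big)\log(2mM/\delta)$.*

We now regard the blocks as fixed. Let $\kappa\ge1$ satisfy

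$$
d(\alpha)\le\kappa\big(1+\operatorname{tr}H(\alpha)^2\big)\quad\text{on }[\alpha_0,1].
$$

Summing the eigenvalues below $\alpha$ shows that $\kappa$ depends only on the decay law if $\mu_j\asymp j^{-q}$ with $q>1$, or if the ratios $\mu_{j+1}/\mu_j$ are bounded away from one. We assume the following, with a small absolute constant $c_0$ and a large absolute constant $C_0$.

- **(A1)** $\alpha_0\|x_{\rm true}\|^2\le\sigma^2$ and $M\ge C_0\log(e/\alpha_0)$.
- **(A2)** The blocks are $(\eta,\gamma)$-balanced with $\eta=c_0/(\kappa M^2)$ and some $\gamma\in(0,\alpha_0]$.
- **(A3)** For sGCV only, $\eta^2\ell\ge C_0\big(d(\alpha_0)+\kappa M^3\big)$.

The floor may lie far below any useful parameter. For instance, $\alpha_0=\sigma^4$ requires only $M\asymp\log(1/\sigma)$.

### 3.2 Predictive risk and mildly ill-posed problems

Different blocks could take turns raising the parameter and so cause oversmoothing. The next theorem bounds this effect at all steps simultaneously.

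**Theorem 3.2.** *Assume (A1)–(A3). With probability at least $1-Ce^{-M}$,*

$$
R(\alpha_k)\le C\Big(\inf_{0<\alpha\le1}R(\alpha)+\kappa\sigma^2M^3\Big)\qquad\text{for all }k>M/2 .
$$

**Corollary 3.3.** *Assume (A1)–(A3) and $\mu_j\asymp j^{-q}$ with $q>1$. Let $\hat\alpha$ be $\alpha_\infty$, or $\alpha_{jM}$ for any $j\ge1$. Then*

$$
\mathbb E\|x(\hat\alpha)-x_{\rm true}\|^2\le C\inf_{0<\alpha\le1}\Big\{\beta(\alpha)^2+\sigma^2\alpha^{-1-1/q}\Big\}+C\sigma^2M^{3(q+1)},
$$

*where $C$ depends only on the decay law.*

Under the source condition above, with $\|\xi\|\le1$ and $M\asymp\log(1/\sigma)$, this gives the usual optimal rate $\sigma^{4q\nu/(2q\nu+q+1)}$.

### 3.3 Severely ill-posed problems

Under rapid spectral decay, a predictive bound says little about the reconstruction. Fitting one more noise component costs only about $\sigma^2$ in prediction, but it adds about $\sigma^2/\mu_j$ to the squared reconstruction error. Our main result shows that the sampled rules avoid this.

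For a small absolute constant $c_1$, define

$$
\alpha_*=\max\{\alpha\le1:\ \alpha\beta(\alpha)^2\le c_1^2M\sigma^2\}.
$$

Note that $\alpha_*\ge\min\{1,\ c_1^2M\sigma^2/\|x_{\rm true}\|^2\}$.

**Theorem 3.4.** *Assume (A1)–(A3) with $\gamma\le c_0\alpha_0^3/M^2$. Suppose that the numerical rank $r=d(\gamma)$ is at most $c_0M$. With probability at least $1-Ce^{-cM}$,*

$$
\alpha_M\ge\alpha_*/4\qquad\text{and}\qquad\alpha_\infty\ge\alpha_* .
$$

Intermediate epochs satisfy $\alpha_{jM}\ge\alpha_M/j$, since $k\alpha_k$ increases.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, for $\hat\alpha=\alpha_M$ and for $\hat\alpha=\alpha_\infty$,*

$$
\big(\mathbb E\|x(\hat\alpha)-x_{\rm true}\|^2\big)^{1/2}\le\inf_{0<\alpha\le1}\Big\{\big(1+C\sqrt{r/M}\big)\beta(\alpha)+C\sigma\sqrt{\kappa M^3/\alpha}\Big\}.
$$

### 3.4 Connections to stabilized parameter choice rules

Risk hull minimization [9], Golubev's penalties [11] and robust GCV [12] counter undersmoothing by adding a term to the criterion. Stable parameter choice under strong ill-posedness is therefore not new in itself. What is new here is that the criteria of [1] achieve it with no added term.

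The derivative of each block criterion contains the inner product of that block's noise with a direction common to all blocks. When the prediction error is well below $\sigma\sqrt M$, this term is large enough to make some blocks ask for a larger parameter. Summing the criteria, as full-data UPRE does, averages their objections away. The underlying geometric fact goes back to Wendel [13]: many independent symmetric vectors in low dimension rarely lie in one half-space.

### 3.5 An illustration

Take the backward heat spectrum $\mu_j=e^{1-j^2}$, $1\le j\le n$, with $n\ge\log(1/\sigma)$. Fix $p>0$ and, in the eigenbasis of $G$, let

$$
\mathcal X=\Big\{x:\ \sum_jj^{2p}x_j^2\le1\Big\}.
$$

Choose

$$
\alpha_0=\sigma^4,\qquad M=\lceil C_0\log(e/\alpha_0)\rceil,\qquad\gamma=c_0\alpha_0^3/M^2,\qquad\ell\ge CM^7 .
$$

Here $\kappa=2$ is admissible and $d(\gamma)=O(\sqrt M)$. Fix any blocks satisfying (A2). By Proposition 3.1, Haar sampling matrices qualify with probability at least $1-e^{-M}$, whatever the singular vectors of $A$.

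**Theorem 3.6.** *In this setting the following hold as $\sigma\to0$.*

1. *For sUPRE and sGCV, with $\hat\alpha=\alpha_M$ or $\hat\alpha=\alpha_\infty$,*
$$
\sup_{x_{\rm true}\in\mathcal X}\mathbb E\|x(\hat\alpha)-x_{\rm true}\|^2=(1+o(1))\big(2\log(1/\sigma)\big)^{-p}.
$$
*No estimator has an asymptotically smaller maximal risk.*
2. *Let $x_{\rm true}\in\mathcal X$ have coordinates $j^{-p-1}/2$, and let $\tilde\alpha$ minimize full-data UPRE or GCV on $[\alpha_0,1]$. There are numbers $K_\sigma\to\infty$ such that*
$$
\liminf_{\sigma\to0}\ \mathbb P\big(\|x(\tilde\alpha)-x_{\rm true}\|\ge K_\sigma\big)\ge1/50 .
$$

Part 2 is an instance of the instability described in [9, 10]. We prove it so that the two kinds of rules are compared on the same data and the same search interval.

## 4. Conclusions

With positive increments, the sampled updates of [1] select a parameter that every block accepts, and they converge whenever no block criterion is constant. Under (A1)–(A3), with logarithmically many blocks, they retain optimal rates for mildly ill-posed problems with source exponent at most $1/2$. When the numerical rank is small compared with the number of blocks, they also avoid the undersmoothing that can make full-data UPRE and GCV inconsistent.

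The constants and the powers of $M$ have not been optimized. The small experiments in [1], with ten blocks of consecutive rows, lie outside the hypotheses of Section 3. Accuracy for unbalanced blocks, the sampled discrepancy principle and the limited-memory variant `slimTik` are not treated here.

## Appendix A. Proofs for Section 2

*Proof of Theorem 2.1.* Since $w(k)\to\mathbf 1$, we have $\Psi_{i,w(k)}\to\Psi_i$ in $C^1[\alpha_0,1]$. Let $\mathcal U_i$ be the closed set of $\alpha$ such that $\Psi_i\ge\Psi_i(\alpha)$ on $[\alpha,1]$. By (1), every accumulation point of $\alpha_k$ along the visits to block $i$ lies in $\mathcal U_i$. This proves part 1 if $\alpha_k$ converges.

Otherwise, let $\alpha_\infty<a<a+\delta<\bar\alpha:=\limsup\alpha_k$. There are arbitrarily large $k<k'$ with $\alpha_k\ge a+\delta$, $\alpha_{k'}\le a$, and all intermediate values in $(a,a+\delta)$. Since $k\alpha_k$ increases, $k'/k\ge1+\delta/a$. For large $k$, the sampling hypothesis then forces a visit to every block strictly between $k$ and $k'$.

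Hence every $\mathcal U_i$ meets $[a,a+\delta]$. Letting $\delta\to0$ and using closedness gives $[\alpha_\infty,\bar\alpha]\subset\bigcap_i\mathcal U_i$. This proves part 1.

For part 2, suppose that $\alpha_\infty<\bar\alpha$. Each $\Psi_i$ is rational, nonconstant and nondecreasing on $[\alpha_\infty,\bar\alpha]$. So there is a nondegenerate interval $[a,a']\subset(\alpha_\infty,\bar\alpha)$ on which all $\Psi_i'$ are positive. Since $a'$ is unanimous, $\Psi_i\ge\Psi_i(a')>\Psi_i(a)$ on $[a',1]$. By $C^1$ convergence, for all large $k$ and all $i$,

$$
\Psi_{i,w(k)}(\alpha)>\Psi_{i,w(k)}(a)\qquad\text{whenever }a<\alpha\le1 .
$$

If $\alpha_{k-1}\le a$, then $a$ is feasible in (1), so $\alpha_k\le a$. As $\alpha_\infty<a$, the sequence eventually stays at or below $a$, which contradicts $a<\bar\alpha$. Convergence of $x_k$ follows by continuity.

For part 3, note that $\sum_iU_{i,\mathbf 1}$ is the full UPRE function up to a constant. If a unanimous point lay below its smallest minimizer, that point would itself be a minimizer. ∎

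## Appendix B. Proofs for Section 3

### B.1 Preliminaries

We condition on $\tau$ and write $x=x_{\rm true}$ and $\partial=\alpha\,\frac{d}{d\alpha}$. Put

$$
T=(G+\alpha I)^{-1},\qquad T_w=(G_w+\alpha I)^{-1},\qquad\|y\|_\alpha^2=y^\top(G+\alpha I)y,\qquad|z|_\alpha^2=z^\top Tz .
$$

Let $g=-\partial d=\alpha\operatorname{tr}(GT^2)$, so that $0\le g\le d$.

The vectors $z_i=\sqrt M A_i^\top\epsilon_i/\sigma$ are independent, with laws $\mathcal N(0,G_i)$. Set $z_w=M^{-1/2}\sum_iw_iz_i$. From (A2) and $\sum_iG_i=MG$,

$$
G_i\preceq2(G+\gamma I),\qquad G_i\preceq MG,\qquad\operatorname{Cov}z_w\preceq4G\quad\text{for }w\in[0,2]^M. \tag{2}
$$

For $k>M/2$, the weights $w(k)$ lie in $\mathcal W=\{w\in[0,2]^M:\sum_iw_i=M\}$. For $w\in\mathcal W$, the matrix $G_w$ is a convex combination of the $G_i$. Hence, for $\alpha\ge\gamma$,

$$
|(G_w-G)y|_\alpha\le\eta\|y\|_\gamma,\qquad\|T_wz\|_\alpha\le2|z|_\alpha,\qquad|\alpha y|_\alpha\le\|y\|_\alpha. \tag{3}
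$$

The error and its derivative are

$$
y_w=x-x_w=T_w(\alpha x-\sigma z_w),\qquad v_w=\partial y_w=\alpha T_w(x-y_w).
$$

Let $U^s_{i,w}=\|\rho_{i,w}\|^2+2s\,t_{i,w}$. Since $\rho_{i,w}=A_iy_w+\epsilon_i$,

$$
\tfrac M2\,\partial U^s_{i,w}=y_w^\top G_iv_w+\sigma\sqrt M\,z_i^\top v_w-s\,w_i\,\alpha\operatorname{tr}(G_iT_w^2). \tag{4}
$$

Call $s$ *admissible* if $|s-\sigma^2|\le\eta\sigma^2$. The next lemma reduces sGCV to $U^s$. We omit the indices $i,w$.

**Lemma B.1.** *The difference $\Gamma(\alpha)-\Gamma(\alpha')$ has the sign of $U^s(\alpha)-U^s(\alpha')$, where*

$$
s=\|\rho(\alpha')\|^2\,\frac{2\ell-t(\alpha)-t(\alpha')}{2(\ell-t(\alpha'))^2}.
$$

*Let $N=d(\alpha_0)+\kappa M^3$. If $\big|\|\rho(\alpha')\|-\sigma\sqrt\ell\big|\le C\sigma\sqrt N$, then (A3) makes $s$ admissible.*

*Proof.* Multiplying $\Gamma(\alpha)-\Gamma(\alpha')$ by $(\ell-t(\alpha))^2$ gives the first claim. By (2) and (3), $t\le4d(\alpha_0)$. Therefore $|s/\sigma^2-1|\le C\sqrt{N/\ell}\le\eta$ when $C_0$ is large. ∎

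We use two standard inequalities [14, 15].

- A $1$-Lipschitz function of a standard Gaussian vector is within $\sqrt{2\theta}$ of its mean with probability at least $1-2e^{-\theta}$.
- Let $z,z'$ be jointly Gaussian and centered, with covariances $\Sigma,\Sigma'$, and let $E=\Sigma^{1/2}K\Sigma'^{1/2}$. Then $z^\top Kz'$ is within $C(\sqrt\theta\|E\|_F+\theta\|E\|)$ of its mean with probability at least $1-2e^{-\theta}$.

In particular, with probability at least $1-e^{-M}$,

$$
\big|\|\epsilon_i\|-\sigma\sqrt\ell\big|\le2\sigma\sqrt M\qquad\text{for all } i. \tag{5}
$$

### B.2 Proof of Proposition 3.1

Let $Y=A(G+\gamma I)^{-1/2}$. Balance means that $\|Y^\top(MW_iW_i^\top-I)Y\|\le\eta$ for all $i$.

For part 1 we use the Gaussian comparison idea of [16]. A standard Gaussian $m\times\ell$ matrix $\Omega$ has polar decomposition $WP$, where $W$ is distributed as $W_i$, is independent of $P$, and $\mathbb EP^2=mI$. Thus $\mathbb E[\Omega\Omega^\top/\ell\mid W]=MWW^\top$. By Jensen's inequality, the moments of the norm above are at most those of the sample covariance error for $\ell$ draws from $\mathcal N(0,Y^\top Y)$.

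This covariance has norm at most one and trace $d(\gamma)$. By [17], for $\theta\ge1$ the $L^\theta$ norm of the error is at most $C(\sqrt\zeta+\zeta)$, where $\zeta=(d(\gamma)+\theta)/\ell$. Take $\theta=\log(eM/\delta)$, and apply Markov's inequality and a union bound.

For part 2, let $y_j^\top$ be the rows of $Y$. On the range of $A^\top$, the positive semidefinite matrices $y_jy_j^\top+\gamma(G+\gamma I)^{-1}/m$ sum to $I$. Their norms are at most $\omega=\max_jH(\gamma)_{jj}+1/m$. By the matrix Chernoff bound without replacement [18], the sum of $\ell$ of them has spectrum in $[(1-\eta)/M,(1+\eta)/M]$ except with probability $2m\exp(-\eta^2/(3M\omega))$. A union bound finishes the proof. ∎

### B.3 Proof of Theorem 3.2

The proof constructs one upper barrier that no block can cross at any step.

**Lemma B.2.** *Put $\bar w=M^{-1}\sum_iw_i^2$, which lies in $[1,2]$ for $w\in\mathcal W$. There is a continuous random function $Z\ge0$ on $[\alpha_0,1]$ such that, for all $i$, all $w\in\mathcal W$ and all admissible $s$,*

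$$
\big|M\partial U^s_{i,w}-\partial B-\bar w\,\partial V\big|\le\frac{\partial B}2+\frac{\sigma^2g}{4\kappa}+\frac R{16M}+Z. \tag{6}
$$

*With probability at least $1-e^{-M}$, we have $\int_{\alpha_0}^1Z\,d\alpha/\alpha\le D:=C\kappa\sigma^2M^3$.*

*Proof.* Fix $\alpha$. Let $u=\alpha Tx$ and $v_0=\partial u=GTu$. Then $B=\|Au\|^2$ and

$$
\tfrac12\partial B=u^\top Gv_0=\|v_0\|_\alpha^2\le B .
$$

Replacing $G_w$ by $G$ in $y_w$ and $v_w$ gives

$$
\tilde y=u-\sigma Tz_w,\qquad\tilde v=v_0+\sigma\alpha T^2z_w .
$$

Put $Q^2=B+\sigma^2+\sigma^2|z_w|_\alpha^2$. By (A1), both $\|\tilde y\|_\gamma$ and $\|\tilde v\|_\gamma$ are at most $CQ$. The identities

$$
y_w-\tilde y=T_w(G-G_w)\tilde y,\qquad v_w-\tilde v=T_w\big[(G-G_w)\tilde v-\alpha(y_w-\tilde y)\big]
$$

and (3) give $\|y_w-\tilde y\|_\alpha+\|v_w-\tilde v\|_\alpha\le C\eta Q$.

In the same way, $\alpha\big|\|T_wz\|^2-\|Tz\|^2\big|\le6\eta|z|_\alpha^2$ and $\alpha\|T_wz\|^2\le4|z|_\alpha^2$ for every $z$. Averaging over $z\sim\mathcal N(0,G_i)$ yields

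$$
\alpha\big|\operatorname{tr}G_i(T_w^2-T^2)\big|\le6\eta Md,\qquad\alpha\operatorname{tr}(G_iT_w^2)\le4Md .
$$

Consequently (4) differs from

$$
F=\tilde y^\top G\tilde v+\sigma\sqrt Mz_i^\top\tilde v-\sigma^2w_i\alpha\operatorname{tr}(G_iT^2)
$$

by at most

$$
C\eta\big(MQ^2+\sigma^2|z_i|_\alpha^2+\sigma^2Md\big). \tag{7}
$$

Expanding $F$ gives

$$
\begin{aligned}
F={}&\tfrac12\partial B-\sigma^2\alpha\,z_w^\top GT^3z_w+\sigma\big[z_w^\top(\alpha I-G)Tv_0+\sqrt Mz_i^\top v_0\big]\\
&+\sigma^2\alpha\big[\sqrt Mz_i^\top T^2z_w-w_i\operatorname{tr}(G_iT^2)\big].
\end{aligned}
$$

Both brackets have mean zero. By balance, the mean of the second term is within $2\eta\sigma^2g$ of $\bar w\,\partial V/2$.

By (2), the first bracket has variance at most $CM\partial B$. For each of $\alpha z_w^\top GT^3z_{w'}$ and $\alpha z_i^\top T^2z_w$, the matrix $E$ of Section B.1 satisfies $\|E\|_F^2\le Cg$ and $\|E\|\le C$. These bounds hold for all $w,w'\in[0,2]^M$.

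The centered terms are linear in $w$ or bilinear in $(w,w')$, and $|z_w|_\alpha$ is convex in $w$. It therefore suffices to bound them at the vertices of the cube. For $\theta\ge1$, except with probability $CM4^Me^{-\theta}$, we obtain for all $i$ and $w$

$$
|z_w|_\alpha^2\le C(d+\theta),\qquad|z_i|_\alpha^2\le C(Md+\theta),
$$

$$
|F-\mathbb EF|\le C\sigma\sqrt{M\theta\,\partial B}+C\sigma^2\sqrt M\big(\sqrt{g\theta}+\theta\big)\le\frac{\partial B}4+\frac{\sigma^2g}{8\kappa}+C\kappa\sigma^2M\theta .
$$

Now $\sigma^2d\le\kappa(\sigma^2+V)$ and $\eta=c_0/(\kappa M^2)$. So (7) and $2\eta\sigma^2g$ add up to at most $R/(32M)+C\sigma^2\theta$.

Define $Z(\alpha)$ as the least nonnegative number for which (6) holds for all $i,w,s$. We have shown that

$$
\mathbb P\big(Z(\alpha)>C\kappa\sigma^2M\theta\big)\le CM4^Me^{-\theta}.
$$

Hence $\|Z(\alpha)\|_{L^M}\le C\kappa\sigma^2M^2$. Since $\log(1/\alpha_0)\le M$, the inequalities of Minkowski and Markov give the bound on the integral. ∎

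Work on the event of Lemma B.2, and define

$$
\Phi(\alpha)=\frac{B(\alpha)}2+2V(\alpha)+\frac{\sigma^2d(\alpha)}{4\kappa}+\int_\alpha^1\Big(\frac{R(a)}{16M}+Z(a)\Big)\frac{da}a .
$$

Let $\alpha_+$ be the largest minimizer of $\Phi$ on $[\alpha_0,1]$. By (6), $M\partial U^s_{i,w}\ge\partial\Phi$. Therefore

$$
U^s_{i,w}(\alpha)>U^s_{i,w}(\alpha_+)\qquad\text{for }\alpha>\alpha_+, \tag{8}
$$

for all $i$, all $w\in\mathcal W$ and all admissible $s$.

*The risk at the barrier.* Let $\alpha^\circ$ minimize $R$ on $[\alpha_0,1]$, and write $R^\circ=R(\alpha^\circ)$ and $R_+=R(\alpha_+)$. Since $B$ increases and $V$ decreases, $R\le R^\circ+R_+$ between these two points. The inequality $\Phi(\alpha_+)\le\Phi(\alpha^\circ)$ gives

$$
\tfrac12R_+\le2R^\circ+\tfrac14(\sigma^2+R^\circ)+\tfrac1{16}(R^\circ+R_+)+D .
$$

Thus $R_+\le C(R^\circ+D)$. By (A1), $B(\alpha_0)\le\sigma^2$, and so

$$
R^\circ\le\inf_{0<\alpha\le1}R(\alpha)+\sigma^2,\qquad R^\circ\le\sigma^2\big(1+d(\alpha_0)\big). \tag{9}
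$$

*Reduction of sGCV.* With probability at least $1-2e^{-M}$, both (5) and $\max_w|z_w|^2_{\alpha_0}\le C(d(\alpha_0)+M)$ hold. At $\alpha_+$ we then have $\|A_iy_w\|^2\le CQ^2/M\le C\sigma^2N$. By Lemma B.1, every comparison of $\Gamma_{i,w}$ with its value at $\alpha_+$ is a comparison of $U^s_{i,w}$ for an admissible $s$.

*The risk along the iteration.* If $\alpha_{k-1}\le\alpha_+$, then $\alpha_+$ is feasible in (1), and (8) gives $\alpha_k\le\alpha_+$. By induction this holds for all $k$.

For $k>M/2$, minimality gives $U^s(\alpha_k)\le U^s(\alpha_+)$ for the current block and weights and some admissible $s$. Integrating the upper bound in (6) from $\alpha_k$ to $\alpha_+$ yields

$$
0\le\tfrac32B(\alpha_+)+V(\alpha_+)-V(\alpha_k)+\tfrac14\big(\sigma^2+V(\alpha_k)\big)+\tfrac1{16}\big(B(\alpha_+)+V(\alpha_k)\big)+D .
$$

Hence $V(\alpha_k)\le C(R_++D)$. Also $B(\alpha_k)\le R_+$, and (9) completes the proof. ∎

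### B.4 Proof of Theorem 3.4

We choose $c_1$ and a constant $\delta$ small first, then $c_0$ small, and finally $C_0$ large.

For $M/2<k\le M$ write $i=\tau(k)$, $w=w(k)$ and $\omega=M/k$. Then

$$
z_w=z'+\omega z_i/\sqrt M,
$$

where $z'$ depends only on earlier blocks. Let $y'=T_w(\alpha x-\sigma z')$ and $v'=\partial y'$.

Let $\mathcal G$ be the event that (5) holds and that $|z_w|_\gamma$ and $|z'|_\gamma$ are at most $c_1\sqrt M$ for all these $k$. By (2), each of these norms has mean at most $2\sqrt r$ and is $2$-Lipschitz in the standardized noise. Thus $\mathbb P(\mathcal G)\ge1-Ce^{-cM}$.

We have $|\alpha x|_\alpha^2=\alpha\beta(\alpha)^2$. On $\mathcal G$, for $\alpha_0\le\alpha\le\alpha_*$, (3) therefore gives

$$
\|y_w\|_\alpha\le4c_1\sigma\sqrt M,\qquad\|v_w\|_\alpha\le\sigma\sqrt M,\qquad\sqrt\gamma\,\|v_w\|\le\sqrt{c_0}\,\frac{\sigma\alpha_0}{\sqrt M}. \tag{10}
$$

The same bounds hold for $y'$ and $v'$ whenever $|z'|_\gamma\le c_1\sqrt M$. From (10), $\|A_jy_w\|\le\sigma$ for every block $j$. With (5) this gives

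$$
\big|\|\rho_{j,w}(\alpha)\|-\sigma\sqrt\ell\big|\le3\sigma\sqrt M . \tag{11}
$$

**The limit.** We first show that, with probability at least $1-Ce^{-cM}$,

$$
\frac1M\sum_i(z_i^\top v)_-\ge\frac15\|v\|_\gamma-\frac12\sqrt\gamma\,\|v\|\qquad\text{for all }v\in\mathbb R^n, \tag{12}
$$

where $(\cdot)_-$ is the negative part. By balance,

$$
\mathbb E(z_i^\top v)_-=\Big(\frac{v^\top G_iv}{2\pi}\Big)^{1/2}\ge0.35\|v\|_\gamma-0.4\sqrt\gamma\,\|v\| .
$$

Consider the supremum, over $\|v\|_\gamma\le1$, of the deviation of the left side of (12) from its mean. By symmetrization and contraction [14], its expectation is at most $C\,\mathbb E|M^{-1}\sum_iz_i|_\gamma\le C\sqrt{r/M}$. The supremum is $\sqrt{2/M}$-Lipschitz in the standardized noise. It is therefore at most $0.15$ with the stated probability, which proves (12).

Suppose that $\mathcal G$ and (12) hold and that some $\alpha<\alpha_*$ is unanimous. Write $y=y_{\mathbf 1}$ and $v=v_{\mathbf 1}$, and recall that $w(M)=\mathbf 1$. Since $\alpha<1$, we have $\partial\Psi_i(\alpha)\ge0$ for all $i$. By (4),

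$$
y^\top G_iv+\sigma\sqrt M\,z_i^\top v\ge s_i\,\alpha\operatorname{tr}(G_iT^2)\qquad\text{for all } i. \tag{13}
$$

Here $s_i=\sigma^2$ for sUPRE. For sGCV, $s_i=\|\rho_{i,\mathbf 1}\|^2/(\ell-t_{i,\mathbf 1})$, which is at least $\sigma^2/2$ by (11) and (A3).

By (2), (10) and (13), $(z_i^\top v)_-\le8c_1\|v\|_\gamma$ for every $i$. If $c_1\le1/80$, then (12) forces

$$
\|v\|_\gamma\le5\sqrt\gamma\,\|v\|\le5\sqrt{c_0}\,\sigma\alpha_0/\sqrt M .
$$

Averaging (13) over $i$ now gives

$$
\tfrac12\sigma^2g\le y^\top Gv+\sigma z_{\mathbf 1}^\top v\le5c_1\sigma\sqrt M\,\|v\|_\gamma\le25c_1\sqrt{c_0}\,\sigma^2\alpha_0 .
$$

But $\mu_1=1$ implies $g\ge\alpha/(1+\alpha)^2\ge\alpha_0/4$, a contradiction. By Theorem 2.1, $\alpha_\infty\ge\alpha_*$.

**The first epoch.** Call step $k\in(M/2,M]$ *exposed* if $a_ke^\delta\le\alpha_*$ and $|z'|_\gamma\le c_1\sqrt M$. This is determined by the earlier blocks, and $z_i$ is independent of them. We show that an exposed step has a fixed chance of raising the parameter by a fixed factor.

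Condition on the earlier blocks, and put

$$
a=a_k,\qquad\mathcal I=[a,ae^\delta],\qquad K=\alpha T_w^2,\qquad E=G_i^{1/2}KG_i^{1/2}.
$$

Then $v'=K(G_wx+\sigma z')$ and $v_w=v'+\sigma\omega Kz_i/\sqrt M$. Equation (4) becomes

$$
\tfrac M2\,\partial U^s_{i,w}=X+y_w^\top G_iv_w+(\sigma^2-s)\,\omega\operatorname{tr}E, \tag{14}
$$

where

$$
X(\alpha)=\sigma\sqrt M\,z_i^\top v'+\sigma^2\omega\big(z_i^\top Kz_i-\operatorname{tr}E\big).
$$

The variable $X(\alpha)$ is conditionally centered, with conditional variance

$$
S(\alpha)^2=\sigma^2M\,v'^\top G_iv'+2\sigma^4\omega^2\|E\|_F^2 .
$$

We need four estimates on $\mathcal I$.

*(a) A lower bound on $S$.* We have $K\succeq(\alpha/9)I$ and $\|G_i\|\ge1/2$. Thus $\|E\|_F\ge\alpha_0/18$ and $S\ge\sigma^2\alpha_0/18$.

*(b) Slow variation of $X$.* Let $\phi(\mu)=(\mu-\alpha)/(\mu+\alpha)$, so that $|\phi|\le1$. Then $\partial K=\phi(G_w)K$ and $\partial v'=\phi(G_w)v'$. It follows that $-E\preceq\partial E\preceq E$, and hence $\|\partial E\|_F\le\|E\|_F$.

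The matrices $G_i+\gamma I$ and $G_w+\gamma I$ are comparable by balance. With (10) and (a), this gives

$$
\sigma^2M(\partial v')^\top G_i\,\partial v'\le C\sigma^2M\big(v'^\top G_iv'+\gamma\|v'\|^2\big)\le CS^2 .
$$

Therefore $\|\partial X\|_{L^2}\le CS$. For small $\delta$, Gronwall's inequality gives

$$
S(\alpha)\le2S(a),\qquad\|X(\alpha)-X(a)\|_{L^2}\le C\delta S(a).
$$

*(c) The second term of (14).* On $\mathcal G$, (10) gives $|y_w^\top G_iv_w|\le6c_1\sigma(Mv_w^\top G_iv_w)^{1/2}$. The formula for $v_w$ shows that $\sigma^2M\,\mathbb E[v_w^\top G_iv_w]\le S^2$.

*(d) The third term of (14).* Let $P$ be the spectral projector of $G_w$ onto eigenvalues above $\gamma$. Its rank is at most $2\operatorname{tr}\big(G_w(G_w+\gamma I)^{-1}\big)\le8r\le M$. So $KP$ contributes at most $M\|E\|_F$ to $\operatorname{tr}E$.

Since $K(I-P)\preceq(2\gamma/\alpha)(G_w+\gamma I)^{-1}$, the remainder contributes at most $4\gamma Mr/\alpha\le\|E\|_F$. Hence $\eta\sigma^2\omega\operatorname{tr}E\le2\eta MS\le c_0S$.

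Now define

$$
\Xi=\int_{\mathcal I}\Big(|X(\alpha)-X(a)|+6c_1\sigma(Mv_w^\top G_iv_w)^{1/2}+\eta\sigma^2\omega\operatorname{tr}E\Big)\frac{d\alpha}\alpha .
$$

By (b)–(d), $\mathbb E\,\Xi\le C\delta(\delta+c_1+c_0)S(a)$.

As a polynomial of degree two in Gaussian variables, $X(a)$ has fourth moment at most $81S(a)^4$ [14]. It is centered, so Hölder's inequality gives $\mathbb EX(a)_-\ge S(a)/18$. By the Paley–Zygmund inequality, there is an absolute $c_2>0$ with

$$
\mathbb P\big(X(a)\le-c_2S(a)\big)\ge c_2 .
$$

Call an exposed step *successful* if $X(a)\le-c_2S(a)$ and $\Xi<c_2\delta S(a)/2$. For small $\delta$, $c_1$ and $c_0$, Markov's inequality shows that this has conditional probability at least $c_2/2$.

On $\mathcal G$, success and (14) give

$$
\tfrac M2\big(U^s_{i,w}(ae^\delta)-U^s_{i,w}(\alpha)\big)\le-\tfrac12c_2\delta S(a)+\Xi<0
$$

for all $\alpha\in[a,ae^{\delta/2}]$ and all admissible $s$. Lemma B.1 and (11) give the same comparison for sGCV. Thus $\alpha_k\ge ae^{\delta/2}$, and

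$$
k\alpha_k\ge e^{\delta/2}(k-1)\alpha_{k-1}. \tag{15}
$$

Count steps that are not exposed as successful too. There are at least $M/2$ steps. By Azuma's inequality, at least $c_2M/8$ of them are successful, except with probability $e^{-cM}$.

Suppose that this happens, that $\mathcal G$ holds, and that $\alpha_M<\alpha_*/4$. Then $a_k\le\alpha_k\le2\alpha_M<\alpha_*/2$, so every step is exposed. Hence (15) holds at least $c_2M/8$ times. However, the increasing sequence $k\alpha_k$ starts from $\lfloor M/2\rfloor\alpha_0$ and ends at most at $M$. So (15) can hold at most $2\delta^{-1}\log(3/\alpha_0)$ times, which contradicts (A1) for large $C_0$. ∎

### B.5 Proofs of Corollaries 3.3 and 3.5

The error is $x-x(\hat\alpha)=u(\hat\alpha)-\sigma T(\hat\alpha)z_{\mathbf 1}$. For every $\alpha>0$, the inequality $1\le\alpha/(\mu+\alpha)+\mu/\alpha$ gives

$$
\|u(\hat\alpha)\|^2\le\beta(\alpha)^2+B(\hat\alpha)/\alpha. \tag{16}
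$$

Theorem 3.2 extends to $\alpha_\infty$ by continuity. By (A1), the exceptional events in the theorems have total probability at most $\alpha_0^4$. The squared error is always at most $2\sigma^2(1+|z_{\mathbf 1}|_{\alpha_0}^2)/\alpha_0$. By Cauchy–Schwarz, these events contribute at most $C\sigma^2\alpha_0(1+d(\alpha_0))$ to its mean. This is $O(\sigma^2)$ in Corollary 3.3 and $O(\sigma^2M)$ in Corollary 3.5, so it can be absorbed.

*Corollary 3.3.* Let $\alpha'$ be the largest $\alpha\le M^{-3q}$ with $\beta(\alpha)^2\le\sigma^2\alpha^{-1-1/q}$, and put $d'=\alpha'^{-1/q}\ge M^3$. We have $B\le\alpha\beta^2$ and $d(\alpha')\le Cd'$. Thus $R(\alpha')\le C\sigma^2d'$, and Theorem 3.2 gives $R(\hat\alpha)\le C\sigma^2d'$. By (16), $\|u(\hat\alpha)\|^2\le C\sigma^2d'/\alpha'$.

The bound on $V(\hat\alpha)$ shows that at most $Cd'$ eigenvalues exceed $\hat\alpha$. Hence either $\hat\alpha\ge c\alpha'$, or all nonzero eigenvalues are at least $c\alpha'$. In both cases $\|T(\hat\alpha)z_{\mathbf 1}\|^2\le C\|T(\alpha')z_{\mathbf 1}\|^2$, and the right side has mean at most $Cd'/\alpha'$.

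The mean squared error is therefore at most $C\sigma^2\alpha'^{-1-1/q}$. If $\alpha'=M^{-3q}$, this is the remainder term in the corollary. Otherwise the increasing and decreasing terms in the infimum are equal at $\alpha'$, so their common value is at most the infimum. ∎

*Corollary 3.5.* Since $d(\alpha_0)\le r\le M$, Theorem 3.2 and (9) give $B(\hat\alpha)\le C\kappa\sigma^2M^3$. Inequality (16) then bounds the bias.

By Theorem 3.4,

$$
\sigma^2\|T(\hat\alpha)z_{\mathbf 1}\|^2\le4\sigma^2|z_{\mathbf 1}|_\gamma^2/\alpha_*,
$$

and the right side has mean $4\sigma^2r/\alpha_*$. If $\alpha\le\alpha_*$, then $\sigma^2/\alpha_*\le\sigma^2/\alpha$. If $\alpha_*<\alpha\le1$, then

$$
\frac{\sigma^2}{\alpha_*}=\frac{\beta(\alpha_*)^2}{c_1^2M}\le\frac{\beta(\alpha)^2}{c_1^2M}.
$$

The triangle inequality in $L^2$ finishes the proof. ∎

### B.6 Proof of Theorem 3.6

Let $I$ be the last index with $\mu_I\ge\sigma^2e^I$, and put $J=I+2$. Then $I^2\sim2\log(1/\sigma)$ and $\mu_J\le\sigma^2e^{-I}$.

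*Part 1.* Corollary 3.5 applies with $r/M\to0$. Uniformly on $\mathcal X$, as $\alpha\to0$,

$$
\beta(\alpha)^2\le\max_j\frac{\alpha\,j^{-2p}}{\mu_j+\alpha}\le(1+o(1))\big(\log(1/\alpha)\big)^{-p}.
$$

Take $\alpha=\sigma^2\exp\sqrt{\log(1/\sigma)}$. Then $\sigma^2M^3/\alpha$ is negligible, which proves the upper bound.

For the lower bound, consider the two points of $\mathcal X$ whose $J$-th coordinate is $\pm J^{-p}$ and whose other coordinates vanish. Their data distributions have total variation distance tending to zero, because $\mu_J/\sigma^2\to0$. Every estimator therefore has risk at least $(1-o(1))J^{-2p}$ at one of them.

*Part 2.* Let $f_j\sim\mathcal N(\sqrt{\mu_j}\,x_j,\sigma^2)$ be the coordinates of $b$ along the left singular vectors. With probability tending to one, $f_j^2\ge\sigma^2e^{I/2}$ for all $j\le I$. Also

$$
\mathbb P(f_J^2>5\sigma^2)\ge\mathbb P(\chi_1^2>5)>1/50 .
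$$

We work on both events.

Put $\alpha'=\mu_J/I$, which exceeds $\alpha_0$ for small $\sigma$, and let $\alpha\ge I\mu_J$. Define

$$
\delta_j=\frac{\mu_j}{\mu_j+\alpha'}-\frac{\mu_j}{\mu_j+\alpha}\in[0,1].
$$

The full criterion is larger at $\alpha$ than at $\alpha'$ whenever

$$
\sum_j\big(\delta_j^2f_j^2-2s\delta_j\big)>0. \tag{17}
$$

For UPRE, $s=\sigma^2$. For GCV, $s$ is given by the identity in Lemma B.1 with a single block. The residual at $\alpha'$ has norm at most $\|\epsilon\|+\sigma$, and $d(\alpha')=o(m)$. So $s\le(1+o(1))\sigma^2$, uniformly in $\alpha$, with probability tending to one.

The terms of (17) are bounded below as follows.

- Each term with $j\le I$ is at least $-s^2/f_j^2$, so their sum is at least $-o(\sigma^2)$.
- The term $j=I+1$ is at least $-2s$.
- The term $j=J$ is at least $(1-o(1))f_J^2-2s$, since $\delta_J\ge1-2/(I+1)$.
- The terms with $j>J$ sum to at least $-2sI\sum_{j>J}\mu_j/\mu_J=-o(\sigma^2)$.

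The total is at least $(1-o(1))\sigma^2$, so (17) holds. Hence $\tilde\alpha<I\mu_J$, and the $J$-th coordinate of the error has magnitude at least

$$
\frac{|f_J|}{(I+1)\sqrt{\mu_J}}-1\ge\frac{e^{I/2}}{I+1}-1\longrightarrow\infty. \qquad∎
$$
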